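\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\udag}{u^\dagger}
\newcommand{\pdag}{p^\dagger}
\newcommand{\uaw}{u_{\alpha,w}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A note on optimal Hausdorff rates for the level lines\\ of total variation regularized inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

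\begin{abstract}
Iglesias, Mercier and Scherzer \cite{IMS} showed that almost all level lines of total variation regularized solutions converge in Hausdorff distance along a subsequence, if a source condition holds and the noise is small compared to the regularization parameter $\alpha$. We determine the rate that these hypotheses guarantee, for Dirichlet conditions on a bounded convex planar domain and operators with $\|Au\|\simeq\|u\|_{H^{-s}}$. The Hausdorff distance, truncated at one and integrated over the levels, is $O(\alpha^{1/q})$ with $q=\max\{(3+s)/2,\,1+s\}$. This gives $\alpha^{2/3}$ for denoising and $\alpha^{4/7}$ for the circular Radon transform. We then construct examples showing that at noise level $\delta$ the source condition guarantees no rate $o(\delta^{1/q})$, whichever reconstruction method is used. For total variation denoising, the exponent $2/3$ is optimal even with exact data.
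\end{abstract}

\section{Introduction}
We study the recovery of the level lines of a function $\udag$ from a perturbed version $f+w$ of the data $f=A\udag$. Throughout,
\begin{itemize}
\item $\Omega\subset\R^2$ is a bounded convex domain, and functions on $\Omega$ are extended by zero;
\item $A:L^2(\Omega)\to L^2(\Sigma)$ is linear and smoothing of order $s\gs0$, meaning that
\begin{equation}\label{eq:order}
C_A^{-1}\|u\|_{H^{-s}(\R^2)}\ls\|Au\|\ls C_A\|u\|_{H^{-s}(\R^2)}\quad\text{for all }u\in L^2(\Omega).
\end{equation}
\end{itemize}
The regularized solution $\uaw$ is the unique minimizer in $L^2(\Omega)$ of
\begin{equation}\label{eq:primal}
\tfrac12\|Au-f-w\|^2+\alpha\TV(u),
\end{equation}
with the total variation taken in $\R^2$. This is the Dirichlet problem of \cite{IMS}.

Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} proved Hausdorff convergence of level lines for denoising, and Iglesias, Mercier and Scherzer \cite[Theorem 2]{IMS} extended it to general operators. The latter result assumes the source condition of \cite{BO} and the parameter choice $\|w\|\|A^*\|/\alpha\ls\eta<2\sqrt\pi$, and it gives no rate. Later work covers higher dimensions \cite{IM20}, denoising without a source condition \cite{IM21}, and smooth convergence for piecewise constant solutions under a non-degenerate source condition \cite{DDP}. For the anisotropic total variation, \cite{HW} gives rates for the area between level-sets. The closest quantitative result we know is \cite[Section 4.1]{IM22}. There, Hausdorff rates for fractional Laplacian denoising of a characteristic function are derived from density estimates, and the argument is observed to carry over to the total variation. For a general $\udag$, density estimates lead to the exponent $1/(2+2s)$ (Remark \ref{rem:density}).

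We show that the optimal exponent under the hypotheses of \cite{IMS} is
\begin{equation}\label{eq:q}
\frac1q=\frac{2}{3+s}\quad\text{if }0\ls s\ls1,\qquad\qquad\frac1q=\frac1{1+s}\quad\text{if }s\gs1 .
\end{equation}
The upper bound needs no non-degeneracy and no structural assumption on $\udag$. The lower bound holds for one fixed solution, at almost all levels in its range, and for an arbitrary reconstruction method. It therefore cannot be avoided by changing the parameter choice or passing to a subsequence.

For $s<1$, which includes denoising and tomography, the exponent comes from the following geometric effect. Two level lines can be very close on average and still separate along a short stretch, and the source condition limits how short this stretch can be. In our examples all level lines do this at once, at infinitely many scales.

\paragraph{Structure of the paper.}
Section \ref{sec:source} collects the consequences of the source condition that we need. Section \ref{sec:rates} states the results and reduces the upper bound to an estimate for the gap between two level lines, which is proved in Section \ref{sec:gap}. The lower bounds are constructed in Section \ref{sec:lower}. Section \ref{sec:examples} discusses particular operators, and the appendix recalls some classical facts.

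\subsection{Notation and spaces}
We write $H^s=H^s(\R^2)$. Subgradients are taken in $L^2(\Omega)$, so that $v\in\partial\TV(0)$ means $\int vu\ls\TV(u)$ for all $u\in L^2(\Omega)$. We have $v\in\partial\TV(u)$ exactly when $v\in\partial\TV(0)$ and $\int vu=\TV(u)$.

The boundary $\partial E$ of a measurable set is the support of $D1_E$. For the Hausdorff distance we agree that $d_H(\emptyset,\emptyset)=0$, and that $d_H(K,\emptyset)=\infty$ if $K\ne\emptyset$. An open ball $B$ meets $\partial E$ if and only if $0<|E\cap B|<|B|$, which shows that the distances between level lines used below are measurable functions of the level. The positive constants $c,C$ may change from line to line.

\section{Source condition and boundary curves}\label{sec:source}
In this section we assume the source condition
\begin{equation}\label{eq:source}
A^*\pdag\in\partial\TV(\udag)\quad\text{for some }\pdag\in L^2(\Sigma),
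\end{equation}
and, for a fixed $\eta>0$, the parameter choice
\begin{equation}\label{eq:param}
0<\alpha\ls1,\qquad\|w\|\,\|A^*\|\ls\eta\alpha,\qquad\text{where }\eta<2\sqrt\pi\text{ if }s=0 .
\end{equation}
By \eqref{eq:order} and the Hahn--Banach theorem, the range of $A^*$ consists of the restrictions to $\Omega$ of the functions in $H^s$. We fix $v\in H^s$ equal to $A^*\pdag$ in $\Omega$.

The level-sets are $U^{(t)}_{\alpha,w}=\{\uaw\gs t\}$ for $t>0$ and $U^{(t)}_{\alpha,w}=\{\uaw\ls t\}$ for $t<0$. Those of $\udag$ are denoted $U^{(t)}_\dag$. By the coarea and layer-cake formulas, $\per(U^{(t)}_\dag)=\sgn(t)\int_{U_\dag^{(t)}}v$ for almost every $t$. The corresponding defect for $\uaw$ is
\[
b(t):=\per(U^{(t)}_{\alpha,w})-\sgn(t)\int_{U^{(t)}_{\alpha,w}}v\ \gs0 .
\]
The first lemma is the estimate of Burger and Osher \cite{BO}.

\begin{lemma}\label{lem:bo}
We have $\|\uaw-\udag\|_{H^{-s}}\ls C\alpha$, $\int_\R b(t)\dd t\ls C\alpha$ and $\TV(\uaw)\ls C$.
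\end{lemma}
\begin{proof}
Comparing $\uaw$ with $\udag$ in \eqref{eq:primal} bounds $\TV(\uaw)$. Since $\int b=\TV(\uaw)-\int v\uaw$ and $\TV(\udag)=\int v\udag$, the same comparison can be rearranged as
\[
\tfrac12\|A(\uaw-\udag)-w+\alpha\pdag\|^2+\alpha\int_\R b\ls\tfrac12\|w-\alpha\pdag\|^2\ls C\alpha^2 .
\]
We conclude with \eqref{eq:order}.
\end{proof}

Our competitors will be curves, which may cross themselves. Let $\gamma$ be a closed Lipschitz curve in $\overline\Omega$, with length $|\gamma|$ and winding number $n_\gamma$. Since $\Omega$ is convex, $n_\gamma\in L^2(\Omega)$, and Proposition \ref{prop:wind} gives
\begin{equation}\label{eq:J}
J(\gamma):=|\gamma|-\int v\,n_\gamma\gs0 .
\end{equation}
A set $E\subset\Omega$ of finite perimeter is bounded by oriented Jordan curves $\gamma_k$ (Proposition \ref{prop:acmm}), which we parametrize periodically by arclength. They satisfy
\begin{equation}\label{eq:Jsum}
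J(E):=\per(E)-\int_Ev=\sum_kJ(\gamma_k).
\end{equation}
Both \eqref{eq:J} and \eqref{eq:Jsum} remain true with any element of $\partial\TV(0)$ in place of $v$.

\begin{definition}
For $L>0$, the class $\mathcal C_L$ consists of the subsets of $\Omega$ of finite perimeter all of whose boundary curves have length at least $L$. It contains the empty set.
\end{definition}

\begin{lemma}\label{lem:long}
There is $L>0$, independent of $\alpha$ and $w$, such that $U^{(t)}_{\alpha,w}$ and $U^{(t)}_\dag$ belong to $\mathcal C_L$ for almost every $t$.
\end{lemma}
\begin{proof}
We argue as in \cite{CDPP,IMS}. The dual variable $p_{\alpha,w}=(f+w-A\uaw)/\alpha$ satisfies $\tilde v:=A^*p_{\alpha,w}\in\partial\TV(\uaw)$. It is the projection of $(f+w)/\alpha$ onto a fixed closed convex set, and $p_{\alpha,0}$ converges strongly as $\alpha\to0$ \cite[Theorem 1, Proposition 3 and Lemma 4]{IMS}. Hence $\{p_{\alpha,0}\}_{\alpha\ls1}$ is relatively compact and $\|p_{\alpha,w}-p_{\alpha,0}\|\ls\|w\|/\alpha$.

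If $s=0$, then $\tilde v$ lies within distance $\eta<2\sqrt\pi$ of a fixed compact subset of $L^2(\Omega)$. If $s>0$, then $A^*$ is compact and $\tilde v$ itself lies in such a subset. In both cases there is $m>0$ such that $\|\tilde v\|_{L^2(G)}<2\sqrt\pi$ whenever $|G|<m$.

For almost every $t$ we have $\per(U^{(t)}_{\alpha,w})=\sgn(t)\int_{U^{(t)}_{\alpha,w}}\tilde v$. By \eqref{eq:J} and \eqref{eq:Jsum} for $\sgn(t)\tilde v$, each boundary curve $\gamma$, with interior $G$, then satisfies
\[
2\sqrt\pi\,|G|^{1/2}\ls|\gamma|=\Big|\int_G\tilde v\Big|\ls\|\tilde v\|_{L^2(G)}|G|^{1/2}.
\]
So $|G|\gs m$ and $|\gamma|\gs2\sqrt{\pi m}$. The same argument with $v$ applies to $\udag$.
\end{proof}

\section{Convergence rates for level lines}\label{sec:rates}
Let $q$ be given by \eqref{eq:q}, and set
\[
d_{\alpha,w}(t):=d_H\big(\partial U^{(t)}_{\alpha,w},\,\partial U^{(t)}_\dag\big).
\]

\begin{theorem}\label{th:upper}
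Let $\Omega$ be bounded and convex, and assume \eqref{eq:order} and \eqref{eq:source}. There is a constant $C$, depending on $\Omega$, $A$, $\udag$, $\pdag$ and $\eta$, such that for all $\alpha,w$ satisfying \eqref{eq:param},
\begin{equation}\label{eq:weak}
\big|\{t\in\R\mid d_{\alpha,w}(t)>r\}\big|\ls C\,\frac{\alpha}{r^q}\quad\text{for }0<r\ls1,
\end{equation}
and
\begin{equation}\label{eq:strong}
\int_\R\min\{d_{\alpha,w}(t),1\}\dd t\ls C\alpha^{1/q}.
\end{equation}
\end{theorem}

With $\alpha$ proportional to the noise level $\delta$, the rate is $\delta^{1/q}$. No method does better.

\begin{theorem}\label{th:lower}
Let $\Omega$ be bounded and convex, assume \eqref{eq:order}, and let $\omega$ be a positive function with $\omega(\delta)=o(\delta^{1/q})$ as $\delta\to0$. There are $\pdag\in L^2(\Sigma)$ and $\delta_n\to0$ with the following property. For any sequence of maps $\mathcal R_n:L^2(\Sigma)\to L^2(\Omega)$, there are a continuous $\udag:\Omega\to[0,1]$ with $A^*\pdag\in\partial\TV(\udag)$ and perturbations $w_n$ with $\|w_n\|\ls\delta_n$ such that
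\[
\lim_{n\to\infty}\frac{d_H\big(\partial\{\mathcal R_n(A\udag+w_n)\gs t\},\,\partial U_\dag^{(t)}\big)}{\omega(\delta_n)}=\infty\quad\text{for almost every }t\in(0,1).
\]
\end{theorem}

In denoising, the bias alone is already this large.

\begin{theorem}\label{th:exact}
Let $\Omega$ be bounded and convex, $A=\mathrm{Id}$, and let $\omega$ be a positive function with $\omega(\alpha)=o(\alpha^{2/3})$. There are a continuous $\udag:\Omega\to[0,1]$, for which $\partial\TV(\udag)$ contains a bounded continuous function, and $\alpha_n\to0$ such that
\[
d_{\alpha_n,0}(t)\gs n\,\omega(\alpha_n)\quad\text{for all $n$ and all }t\in(0,1).
\]
\end{theorem}

\begin{remark}
In the form of \cite[Theorem 2]{IMS}, these results read as follows. Let $\alpha_n\to0$ and $w_n$ satisfy \eqref{eq:param}. If $\omega(\alpha)/\alpha^{1/q}\to\infty$, then $d_{\alpha_n,w_n}/\omega(\alpha_n)\to0$ in measure by \eqref{eq:weak}, and so at almost every level along a subsequence. If $\omega(\alpha)/\alpha^{1/q}\to0$, the same quotient can tend to infinity at almost every level in the range of $\udag$. To see this, apply Theorem \ref{th:lower} to $\delta\mapsto\omega(\|A^*\|\delta/\eta)$, with $\mathcal R_n$ the solution map of \eqref{eq:primal} for $\alpha_n=\|A^*\|\delta_n/\eta$.
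\end{remark}

\begin{remark}\label{rem:density}
The density estimates of \cite{CDPP,IMS} give $\min\{d_{\alpha,w}(t),1\}^2\ls C|U^{(t)}_{\alpha,w}\Delta U^{(t)}_\dag|$. Interpolating in Lemma \ref{lem:bo} gives $\|\uaw-\udag\|_{L^1}\ls C\alpha^{1/(1+s)}$. Together they yield \eqref{eq:strong} only with the exponent $1/(2+2s)$.
\end{remark}

\subsection{Proof of Theorem \ref{th:upper}}
The proof rests on three lemmas, which we state first and prove afterwards. For sets $E,F$ and $r>0$, the \emph{wide part} of the gap between them is
\[
T_r=T_r(E,F):=\{x\mid B(x,r/10)\subset E\setminus F\ \text{ or }\ B(x,r/10)\subset F\setminus E\},
\]
with inclusions up to null sets. We measure the oscillation of $v$ at scale $r$ by
\[
g_r(x):=\min_{k\in\R}\Big\{\frac1r\|v-k\|_{L^2(B(x,25r))}+rk^2\Big\}.
\]
The main lemma says that a gap can open and close within a short length only if $v$ oscillates there, or if the sets are far from minimizing $J$.

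\begin{lemma}\label{lem:gap}
Let $v\in L^2(\R^2)$ restrict to an element of $\partial\TV(0)$, and let $L>0$. There are $\kappa\in(0,1]$ and an absolute constant $C$ such that the following holds for all $E,F\in\mathcal C_L$, with $d=d_H(\partial E,\partial F)$ and $b=J(E)+J(F)$.
\begin{enumerate}
\item[(a)] If $0<d\ls\kappa$ and $b\ls\kappa d$, then $\displaystyle d^3\ls C\,|T_d|\Big(b+\int_{T_d}g_d\Big)$.
\item[(b)] If $d>\kappa$ and $b\ls\kappa^2$, then $|T_\kappa|\gs\kappa^2/100$.
\end{enumerate}
\end{lemma}

The next two lemmas control the right hand side of (a) on average over the levels. We write $T_r(t)=T_r(U^{(t)}_{\alpha,w},U^{(t)}_\dag)\subset\Omega$ and $\bar s=\min\{s,1\}$.

\begin{lemma}\label{lem:wide}
If $0\ls\varphi\in L^2(\R^2)$ and $r\ls1$, then $\displaystyle\int_\R\int_{T_r(t)}\varphi\dd x\dd t\ls C\alpha r^{-s}\|\varphi\|_{L^2}$.
\end{lemma}

\begin{lemma}\label{lem:osc}
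If $v\in H^s$ and $r\ls1$, then $\|g_r\|_{L^2}\ls Cr^{\bar s}$, with $C$ independent of $r$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:weak}]
By Lemma \ref{lem:long}, we can apply Lemma \ref{lem:gap} to the two level-sets at almost every $t$, with $\sgn(t)v$ in place of $v$ and $b=b(t)$. The sign does not affect $g_r$, and we take a $\kappa$ that works for both signs. Part (b), Lemma \ref{lem:bo} and Lemma \ref{lem:wide} with $\varphi=1_\Omega$ give $|\{d_{\alpha,w}>\kappa\}|\ls C\alpha$.

Now let $r\ls\kappa/2$. The levels with $b(t)>\kappa r$ have measure at most $C\alpha/r\ls C\alpha r^{-q}$. Let $S$ be the set of levels with $r<d_{\alpha,w}(t)\ls2r$ and $b(t)\ls\kappa r$. For $r<d\ls2r$ we have $T_d\subset T_r$ and $g_d\ls2g_{2r}$. Taking square roots in (a) and integrating over $S$, we get
\[
r^{3/2}|S|\ls C\Big(\int_\R|T_r(t)|\dd t\Big)^{1/2}\Big(\int_\R b\dd t+\int_\R\int_{T_r(t)}g_{2r}\dd x\dd t\Big)^{1/2}\ls C(\alpha r^{-s})^{1/2}(\alpha r^{\bar s-s})^{1/2}.
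\]
Since $q=3/2+s-\bar s/2$, this means $|S|\ls C\alpha r^{-q}$. Summing over dyadic scales proves \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:strong}]
At almost every level with $d_{\alpha,w}(t)>0$, one of the two level-sets has perimeter at least $L$. These levels have measure at most $(\TV(\uaw)+\TV(\udag))/L\ls C$. As $q>1$, the integral in \eqref{eq:strong} is at most $C\int_0^1\min\{1,\alpha r^{-q}\}\dd r\ls C\alpha^{1/q}$.
\end{proof}

\subsection{Wide gaps are seen by the operator: proof of Lemma \ref{lem:wide}}
\begin{proof}
Let $\mu_r\gs0$ be the standard mollifier supported in $\overline{B(0,r/10)}$. If $x\in T_r(t)$, then almost everywhere in $B(x,r/10)$ one of the functions $\uaw,\udag$ is at least $t$ and the other is at most $t$. So $t$ lies between $\mu_r*\uaw(x)$ and $\mu_r*\udag(x)$, and
\[
|\{t\mid x\in T_r(t)\}|\ls|\mu_r*(\uaw-\udag)(x)| .
\]
By Plancherel's theorem, the right hand side has $L^2$ norm at most $Cr^{-s}\|\uaw-\udag\|_{H^{-s}}$. We multiply by $\varphi$, integrate, and use Lemma \ref{lem:bo}.
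\end{proof}

\subsection{Oscillation of the curvature: proof of Lemma \ref{lem:osc}}
\begin{proof}
Take for $k$ the mean $\bar v(x)$ of $v$ on $B(x,25r)$. It is the best constant approximation of $v$ in $L^2$ of this ball, so
\[
\int\frac1{r^2}\|v-\bar v(x)\|^2_{L^2(B(x,25r))}\dd x\ls\frac1{r^2}\int_{|y|<25r}\|v(\cdot+y)-v\|_{L^2}^2\dd y\ls Cr^{2\bar s}.
\]
If $s<1$, then $v\in L^{2/(1-s)}$, so $|\bar v|\ls Cr^{s-1}$ and $r\|\bar v^2\|_{L^2}\ls Cr^s\|v\|_{L^2}$. If $s\gs1$, then $r\|\bar v^2\|_{L^2}\ls r\|v\|_{L^4}^2\ls Cr$.
\end{proof}

\section{The gap estimate: proof of Lemma \ref{lem:gap}}\label{sec:gap}
With a curvature that is only in $L^2$, we cannot assume that boundaries are graphs. We use instead that they are nearly straight at the scale of the gap.

\begin{lemma}\label{lem:flat}
Let $v$ and $L$ be as in Lemma \ref{lem:gap}. For every $\eps\in(0,1)$ there is $\kappa\in(0,1]$ with the following property. Let $E\in\mathcal C_L$, $0<r\ls\kappa$ and $J(E)\ls\kappa r$, and let $x=\gamma(\sigma)$ be a point on a boundary curve of $E$. Then there is a unit vector $\tau$ such that
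\begin{enumerate}
\item[(i)] $|\gamma(\sigma+\sigma')-x-\sigma'\tau|\ls\eps r$ for $|\sigma'|\ls r/\eps$;
\item[(ii)] among the points of $B(x,r/\eps)$ at distance more than $\eps r$ from the oriented line $x+\R\tau$, almost all those on its left are in $E$, and almost none of those on its right.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose this fails for $E_k$, $x_k$, $r_k$ with $r_k\to0$ and $J(E_k)/r_k\to0$, and let $\tilde E_k=(E_k-x_k)/r_k$. By convexity of $\Omega$, every bounded set $G$ satisfies $\per(G)\gs\per(G\cap\Omega)\gs\int_{G\cap\Omega}v$. Therefore, if $G\Delta\tilde E_k\Subset B_R:=B(0,R)$,
\[
\per(\tilde E_k;B_R)\ls\per(G;B_R)+J(E_k)/r_k+\sqrt\pi R\,\|v\|_{L^2(B(x_k,Rr_k))}.
\]
The last two terms tend to zero. By Proposition \ref{prop:compact}, a subsequence converges in $L^1_{\rm loc}$ to a set $H$ which is trivial or a half-plane, and $|D1_{\tilde E_k}|\rightharpoonup|D1_H|$.

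The boundary curves of $\tilde E_k$ have length at least $L/r_k$. So $\per(\tilde E_k;B(y,\rho))\gs2\rho$ whenever $y\in\partial\tilde E_k$ and $2\rho\ls L/r_k$. It follows that all limits of points of $\partial\tilde E_k$ lie in $\partial H$. In particular $0\in\partial H$, so $H$ is the half-plane to the left of a line $\R\tau$, and (ii) holds for large $k$.

Let $\tau_k$ be the oriented unit tangent field of $\partial\tilde E_k$. Since both $D1_{\tilde E_k}$ and $|D1_{\tilde E_k}|$ converge, $\int_{B_R}(1-\tau_k\cdot\tau)\dd|D1_{\tilde E_k}|\to0$ for every $R$. The integrand equals $\frac12|\tau_k-\tau|^2$, so (i) also holds for large $k$. This is a contradiction.
\end{proof}

We call $\tau$ the \emph{direction} and $x+\R\tau$ the \emph{line} of $x$. We take the $\kappa$ given by Lemma \ref{lem:flat} for a sufficiently small absolute constant $\eps$. In the rest of this section $c$ and $C$ are absolute, and $o(1)$ denotes quantities bounded by a function of $\eps$ alone that vanishes as $\eps\to0$.

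Part (b) follows at once. Up to exchanging $E$ and $F$, there is $x\in\partial E$ such that $1_F$ is constant in $B(x,\kappa)$. By (ii) with $r=\kappa$, this ball contains a ball of radius $\kappa/5$ inside $E$ and another outside $E$. Hence $T_\kappa$ contains a ball of radius $\kappa/10$.

For part (a), we apply Lemma \ref{lem:flat} to both sets with $r=d$. The inequality to be proved is invariant under dilating by $1/d$ and replacing $v$ by $x\mapsto d\cdot v(dx)$. We may therefore assume $d=1$, and we write $T=T_1$ and $g=g_1$.

\subsection{Following the gap}
Let $x\in\partial E$ and $y\in\partial F$ with $|x-y|\ls10$. Along a length $1/(2\eps)$, the curve through $x$ stays within $\eps$ of the line of $x$. It also stays within $1$ of $\partial F$, and so within $1+\eps$ of the line of $y$. Consequently
\begin{equation}\label{eq:parallel}
\text{the directions of $x$ and $y$ agree up to sign and an error $o(1)$.}
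\end{equation}
Call $y$ \emph{wide} if $B(y,3)$ contains a ball of radius $1/5$ lying in $E\setminus F$ or in $F\setminus E$. By (ii), in $B(y,3)$ the sets $E$ and $F$ are, up to strips of width $o(1)$, half-planes with parallel boundaries at distance at most $1$. If these half-planes are oppositely oriented, $y$ is wide. If they are equally oriented, the strip between them lies in $E\setminus F$ or in $F\setminus E$. Hence
\begin{equation}\label{eq:narrow}
\begin{gathered}
\text{if $y$ is not wide, the sign in \eqref{eq:parallel} is positive}\\
\text{and $x$ is within $2/5+o(1)$ of the line of $y$.}
\end{gathered}
\end{equation}

By symmetry, we may assume that some $x_0\in\partial E$ is at distance $1$ from $\partial F$. Let $y_0\in\partial F$ be a nearest point. Let $\gamma_0$ and $\gamma_1$ be boundary curves of $F$ and $E$ with $\gamma_0(0)=y_0$ and $\gamma_1(0)=x_0$. For integers $i,j$ put $y_i=\gamma_0(i)$ and $x_j=\gamma_1(j)$, and let $\tau_i$ be the direction of $y_i$. By (i),
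\[
y_{i+1}-y_i=\tau_i+o(1)=\tau_{i+1}+o(1),
\]
and similarly for the $x_j$. Choose coordinates with $y_0=0$ and $\tau_0=(1,0)$. As $y_0$ is a nearest point, $x_0=(0,\pm1)+o(1)$. So $y_0$ is wide, by \eqref{eq:narrow}.

Let $i_+$ be the smallest positive index, and $i_-$ the largest negative one, such that
\begin{equation}\label{eq:stop}
|\tau_i-\tau_0|>1/100\qquad\text{or}\qquad y_i\text{ is not wide.}
\end{equation}
Both exist, since $\gamma_0$ is bounded. Put $N=i_+-i_-\gs2$. For $i_--5\ls i\ls i_++5$ we have $|\tau_i-\tau_0|\ls1/100+o(1)$. The abscissas of these $y_i$ thus increase in steps of at least $0.9$, and the polygon through them is the graph of a function $\phi_0$ with $|\phi_0'|\ls1/50$. Let $a_\pm$ be the abscissa of $y_{i_\pm}$ and $I=[a_-,a_+]$, so that $|I|\ls N$.

Now follow the points $x_j$ from $j=0$ in both directions, up to the first indices $j_-<0<j_+$ at which the abscissa leaves $I$. We claim that each of them is within distance $2$ of some $y_i$ with $i_--5\ls i\ls i_++5$. This holds for $x_0$. If it holds for a point $x_j$ with abscissa in $I$, then in fact $i_--2\ls i\ls i_++2$. The next point is within $3$ of $y_i$ and within $1+\eps$ of its line. By (i) it is within $2$ of one of $y_{i-3},\dots,y_{i+3}$, which proves the claim.

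By \eqref{eq:parallel}, the directions of these $x_j$ are within $1/100+o(1)$ of $\pm\tau_0$. The sign does not depend on $j$, because consecutive directions are close. So $j_\pm$ are finite, and the abscissas of the $x_j$ are monotone with steps of at least $0.9$. The polygon through $x_{j_-},\dots,x_{j_+}$ is the graph of a function $\phi_1$ with $|\phi_1'|\ls1/50$, over an interval containing $I$. The difference $\phi=\phi_1-\phi_0$ satisfies
\begin{equation}\label{eq:phi}
|\phi|\ls3\text{ on }I,\qquad|\phi(0)|=1+o(1).
\end{equation}
By (i) and the monotonicity of the abscissas, the parameter intervals $[i_-,i_+]$ and $[j_-,j_+]$ are shorter than the periods of $\gamma_0$ and $\gamma_1$, respectively.

For $i_-<i<i_+$ the point $y_i$ is wide, so $T$ contains a ball of radius $1/10$ inside $B(y_i,3)$. These balls have bounded overlap. In each of them pick a point at which $g$ is at most its mean over the ball, and let $k_i$ be the minimizing constant at that point. With $G_i:=\|v-k_i\|_{L^2(B(y_i,20))}+k_i^2$, we obtain
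\[
N\ls C|T|,\qquad G:=\sum_{i_-<i<i_+}G_i\ls C\int_Tg .
\]
It therefore remains to prove that
\begin{equation}\label{eq:goal}
b+G\gs c/N .
\end{equation}

\subsection{Replacing arcs by chords}
Consider an arc of length $1$ or $2$ between integer parameters, in $\gamma_0|_{[i_-,i_+]}$ or in $\gamma_1|_{[j_-,j_+]}$. It lies in $B(y_i,20)$ for some $i_-<i<i_+$, and each of these balls contains a bounded number of such arcs. Let $e$ be the length of the arc minus that of its chord, and let $n$ be the winding number of the loop they form.

By Proposition \ref{prop:wind}, $\|n\|_{L^2}\ls2$. The arc lies in an ellipse with foci at its endpoints and semi-minor axis at most $\sqrt e$, so Green's formula gives $|\int n|\ls2\sqrt e$. Hence
\[
\Big|\int vn\Big|\ls2\|v-k_i\|_{L^2(B(y_i,20))}+2|k_i|\sqrt e\ls2G_i+\frac e2 .
\]
Replace any non-overlapping family of such arcs by their chords. The resulting closed curves $\tilde\gamma_0,\tilde\gamma_1$ lie in $\overline\Omega$. Since $J(\gamma_0)+J(\gamma_1)\ls b$ by \eqref{eq:J} and \eqref{eq:Jsum}, we get
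\begin{equation}\label{eq:chords}
0\ls J(\tilde\gamma_0)+J(\tilde\gamma_1)\ls b+CG-\frac12\sum e ,
\end{equation}
where the sum runs over the family. We now distinguish the two reasons for stopping in \eqref{eq:stop}.

\subsection{The case in which the gap turns}
Suppose that $|\tau_i-\tau_0|>1/100$ for $i=i_-$ or $i=i_+$. Let $\beta_i\gs0$ be the angle between $y_i-y_{i-1}$ and $y_{i+1}-y_i$. Then $\sum_{i_-<i<i_+}\beta_i\gs1/200$. The arc from $y_{i-1}$ to $y_{i+1}$ has
\[
e\gs|y_i-y_{i-1}|+|y_{i+1}-y_i|-|y_{i+1}-y_{i-1}|\gs c\beta_i^2 .
\]
We apply \eqref{eq:chords} to these arcs, once for even $i$ and once for odd $i$. With the Cauchy--Schwarz inequality this gives $b+G\gs c\sum\beta_i^2\gs c/N$, which is \eqref{eq:goal}.

\subsection{The case in which the gap closes}
Otherwise, neither $y_{i_-}$ nor $y_{i_+}$ is wide. Apply \eqref{eq:narrow} to the endpoints of the edges of the graph of $\phi_1$ that lie over $a_\pm$. It shows that both graphs are traversed from left to right, and that $|\phi(a_\pm)|<1/2$. Exchanging the roles of the two graphs if necessary, we assume $\phi(0)>0$. Define
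\[
\psi=\tfrac12\big(\phi-\tfrac12\big)^+\text{ on }I,\qquad\text{so that }\psi(a_\pm)=0\text{ and }\psi(0)\gs1/5 .
\]
Let $\tilde\gamma_0,\tilde\gamma_1$ be obtained by replacing all the unit arcs above by their chords. In these curves we now replace, over $I$, the graph of $\phi_1$ by that of $\phi_1-\psi$ and the graph of $\phi_0$ by that of $\phi_0+\psi$. The new graphs lie between the old ones, and hence in $\overline\Omega$.

Where $\psi>0$, both new graphs have slope $(\phi_0'+\phi_1')/2$. By the uniform convexity of $p\mapsto\sqrt{1+p^2}$ on $[-1,1]$, the total length decreases by at least
\[
c\int_I|\psi'|^2\gs c\,\psi(0)^2/|I|\gs c/N .
\]
The two graphs have the same orientation and move by opposite amounts. So the sum of the integral terms in \eqref{eq:J} changes by
\[
\int_I\int_0^{\psi(\xi)}\big[v(\xi,\phi_1(\xi)-\sigma)-v(\xi,\phi_0(\xi)+\sigma)\big]\dd\sigma\dd\xi .
\]
Split $I$ at the abscissas of the $y_i$. On each piece we can subtract from $v$ the constant $k_i$ of an endpoint with $i_-<i<i_+$, without changing the integral. By \eqref{eq:phi}, the total is then at most $CG$ in absolute value. Applying \eqref{eq:J} to the new curves and using \eqref{eq:chords}, we find $0\ls b+CG-c/N$. This is \eqref{eq:goal}, and Lemma \ref{lem:gap} is proved.\qed

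\section{Lower bounds: proof of Theorems \ref{th:lower} and \ref{th:exact}}\label{sec:lower}
We build on two classical ideas. The unit normal field of a foliation calibrates all its leaves (compare \cite[Example 3.74]{SGGHL}), and no method can tell apart solutions whose data differ by less than the noise \cite[Chapter 3]{EHN}. The task is to find a foliation with curvature in $H^s$ whose neighbouring leaves are as far apart as Theorem \ref{th:upper} permits.

A translation and a dilation only affect constants, so we assume $B(0,5)\subset\Omega$. The polar angle is denoted by $\theta$.

\subsection{A foliation with well separated leaves}
The leaves are the curves $\Gamma_\lambda=\{|x|=Y(\theta,\lambda)\}$, $\lambda>0$, which bound the closed regions $E_\lambda=\{|x|\ls Y(\theta,\lambda)\}$. We write $\lambda(x)$ for the label of the leaf through $x$, with $\lambda(0)=0$. The construction involves three sequences $r_n,h_n,\rho_n$, indexed by $n\gs1$.

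\medskip\noindent\emph{If $s\gs1$}, we use the circles $Y(\theta,\lambda)=\lambda$. The numbers $r_n\in(0,1)$ are free, and $h_n=\rho_n=2^{-n-3}n^{-4}r_n$.

\medskip\noindent\emph{If $s<1$}, the free parameters are integers $M_n\gs4$. With a small absolute constant $\eps_0\in(0,1)$, put
\begin{equation}\label{eq:scales}
\ell_n=\frac{2^{-n}}{M_n},\qquad r_n^{1-s}=\eps_02^{-n}\ell_n^2,\qquad h_n=\frac{r_n}{M_n},\qquad\rho_n=\frac{r_n}{16}.
\end{equation}
Then $r_n\ls\eps_02^{-n}\ell_n^2$ and
\begin{equation}\label{eq:hr}
h_nr_n^s=\eps_0^{-1/2}2^{3n/2}r_n^q .
\end{equation}
Let $W_n$ be the continuous $r_n$-periodic function with $W_n(0)=0$ and $W_n(h_n)=r_n/4$ that is affine on $[0,h_n]$ and on $[h_n,r_n]$. Fix $\chi\in C_c^\infty((1,4);[0,1])$ with $\chi=1$ on $[2,3]$ and $|\chi'|\ls2$. Divide the $n$-th \emph{sector} $2^{-n}\ls\theta\ls2^{1-n}$ into $M_n$ \emph{columns} of angle $\ell_n$, numbered $k=0,\dots,M_n-1$. In column $k$ set
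\[
Y(\theta,\lambda)=\lambda+\zeta(\theta)V(\lambda),\qquad\zeta(\theta)=\sin^4(\pi\theta/\ell_n),\qquad V(\lambda)=\chi(\lambda)W_n(\lambda-kh_n).
\]
Outside the sectors set $Y=\lambda$. Thus each column spreads one out of every $M_n$ bundles of labels of width $h_n$ to a width of order $r_n$, and each bundle is spread in some column.

Since $W_n'\gs-1/3$, we have $V'\gs-1/2$. It follows that
\begin{equation}\label{eq:V}
Y_\lambda=1+\zeta V'\gs\max\{\tfrac12,\,\zeta|V'|\},\qquad\text{and moreover}\quad\int|V'|\dd\lambda\ls C .
\end{equation}
In the $n$-th sector, $|Y-\lambda|\ls r_n$ and $|Y_\theta|\ls\pi r_n/\ell_n\ls2^{-n}$. So the $\Gamma_\lambda$ are $C^1$ curves foliating $\R^2\setminus\{0\}$, and both $\lambda(x)$ and their outer unit normal field are continuous there.

\medskip
In both cases, the $n$-th free parameter can be used to make $r_n,h_n,\rho_n$ arbitrarily small.

\begin{lemma}\label{lem:foliation}
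For any choice of the free parameters, the following holds.
\begin{enumerate}
\item[(i)] There is a bounded continuous $v$ in the range of $A^*$ such that $v\in\partial\TV(\Theta\circ\lambda)$ for every continuous nonincreasing $\Theta$ which is constant on $[0,2]$ and zero on $[3,\infty)$. Moreover $v\gs c_0>0$ in $\Omega$, with $c_0$ depending only on $\Omega$.
\item[(ii)] If $\lambda,\lambda'\in[2,3]$ and $\lambda'-\lambda\gs2h_n$, then some point of $\Gamma_{\lambda'}$ is at distance at least $2\rho_n$ from $E_\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z_0=m(|x|)x/|x|$, where $m$ is smooth and nondecreasing, $m(R)=R$ near $0$ and $m=1$ on $[1,\infty)$. Then $v_0=\div z_0$ is smooth and positive, and equals $1/|x|$ for $|x|\gs1$. Let $z$ be $z_0$ in the unit disc and the outer unit normal of the leaves elsewhere. This field is continuous and $|z|\ls1$. We set $v=\div z$. If $s\gs1$, then $v=v_0$.

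Let $s<1$. The curvature of a leaf is $\mathcal K(Y,Y_\theta,Y_{\theta\theta})$, where
\[
\mathcal K(a_0,a_1,a_2)=\frac{a_0^2+2a_1^2-a_0a_2}{(a_0^2+a_1^2)^{3/2}} .
\]
The function $\zeta$ vanishes to fourth order on the sides of the columns. So the restriction of $z-z_0$ to the $n$-th sector, extended by zero, is Lipschitz, and so is its divergence
\[
v_n=\mathcal K(Y,Y_\theta,Y_{\theta\theta})-\mathcal K(Y,0,0).
\]
Because $|\partial_\theta^jY|\ls Cr_n\ell_n^{-j}$ for $j=1,2,3$, we have $|v_n|\ls Cr_n\ell_n^{-2}\ls C\eps_02^{-n}$. Thus $v=v_0+\sum_nv_n$ is bounded and continuous. The $v_n$ vanish outside $\{1\ls|x|\ls4\}$, so $v\gs v_0/2$ if $\eps_0$ is small.

Next we estimate $\nabla v_n$. In the coordinates $(\theta,\lambda)$, the bound $|\zeta'|+|\zeta''|\ls C\ell_n^{-2}\zeta^{1/2}$ gives
\[
|\partial_\theta v_n|\ls Cr_n\ell_n^{-3}\ls C\ell_n^{-2},\qquad|\partial_\lambda v_n|\ls CY_\lambda+C\ell_n^{-2}\zeta^{1/2}|V'| .
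\]
Moreover $|\nabla v_n|\ls C(|\partial_\theta v_n|+|\partial_\lambda v_n|/Y_\lambda)$, and the area element is $YY_\lambda\dd\lambda\dd\theta$. By \eqref{eq:V},
\[
\int|\nabla v_n|^2\dd x\ls C\ell_n^{-4}\Big(1+\iint\frac{\zeta|V'|^2}{Y_\lambda}\dd\lambda\dd\theta\Big)\ls C\ell_n^{-4}\Big(1+\iint|V'|\dd\lambda\dd\theta\Big)\ls C\ell_n^{-4}.
\]
Interpolation between $L^2$ and $H^1$, together with \eqref{eq:scales}, yields
\[
\|v_n\|_{H^s}\ls Cr_n^{1-s}\ell_n^{-2}\ls C2^{-n}.
\]

For every $s\gs0$, then, $v$ agrees in $\Omega$ with a function of $H^s$, and so lies in the range of $A^*$. As $|z|\ls1$, it belongs to $\partial\TV(0)$. The divergence theorem gives $\int_{E_\lambda}v=\per(E_\lambda)$. The nonempty level-sets of $u=\Theta\circ\lambda$ are sets $E_\lambda\subset\Omega$, so $\int vu=\TV(u)$ by the coarea formula.

(ii) This is clear for circles, so let $s<1$. The interval $[\lambda,\lambda']$ contains $[jh_n,(j+1)h_n]$ for some integer $j$. In the middle of the column $k\equiv j\pmod{M_n}$ of the $n$-th sector, monotonicity of $Y$ gives
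\[
Y(\theta,\lambda')-Y(\theta,\lambda)\gs Y(\theta,(j+1)h_n)-Y(\theta,jh_n)\gs r_n/4 .
\]
The function $x\mapsto(|x|-Y(\theta,\lambda))^+$ is $2$-Lipschitz and vanishes on $E_\lambda$. So the point of $\Gamma_{\lambda'}$ at this angle is at distance at least $r_n/8$ from $E_\lambda$.
\end{proof}

Our basic profile is $\Theta_0(\lambda)=\min\{(3-\lambda)^+,1\}$.

\subsection{Exact data: proof of Theorem \ref{th:exact}}
\begin{proof}
Here $s=0$. Let $f=\udag=\Theta_0\circ\lambda$, $u=u_{\alpha,0}$ and $\bar u=(f-c_0\alpha)^+$. We have $(f-u)/\alpha\in\partial\TV(u)$, and $v\in\partial\TV(\bar u)$ by Lemma \ref{lem:foliation}. Test these with $\min\{u,\bar u\}$ and $\max\{u,\bar u\}$ respectively, and add. The submodularity of $\TV$ gives
\[
\int(\alpha v-f+u)(u-\bar u)^+\ls0 .
\]
Since $\alpha v-f\gs-\bar u$, it follows that $u\ls\bar u$.

Take $\alpha_n=2h_n/c_0$ and $t\in(0,1)$. Then $U^{(t)}_{\alpha_n,0}\subset\{f\gs t+2h_n\}$. The latter set is either empty or equal to $E_{3-t-2h_n}$ with $3-t-2h_n\gs2$, while $\partial U_\dag^{(t)}=\Gamma_{3-t}$. Lemma \ref{lem:foliation}(ii) and \eqref{eq:hr} give
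\[
d_{\alpha_n,0}(t)\gs r_n/8=c\,2^{-n}\alpha_n^{2/3},
\]
with $c$ independent of the free parameters. We choose each $M_n$ so large that $\alpha_n\ls1/n$ and the right hand side is at least $n\,\omega(\alpha_n)$.
\end{proof}

\subsection{Arbitrary methods: proof of Theorem \ref{th:lower}}
We keep the foliation fixed and perturb the profile. Let $\chi_n\in C_c^\infty((2,3);[0,1])$ equal $1$ on $[2+2^{-n-2},3-2^{-n-2}]$. For a phase $\vartheta\in[0,2\pi]$, define
\[
S_{n,\vartheta}(\lambda)=n^4h_n\,\chi_n(\lambda)\sin(\pi\lambda/r_n+\vartheta).
\]

\begin{lemma}\label{lem:invisible}
Suppose that $r_{m+1}\ls r_m^2$ for all $m$. Then $\|A(S_{n,\vartheta}\circ\lambda)\|\ls K_n\rho_n^q$, where $K_n$ may depend on $n$ and $r_1,\dots,r_{n-1}$, but not on $\vartheta$ or on the $r_m$ with $m\gs n$.
\end{lemma}
\begin{proof}
Write $C_n$ for constants with the same dependence, and let $\Psi=S_{n,\vartheta}\circ\lambda/(n^4h_n)$. For all $s$ we have $h_nr_n^s=C_n\rho_n^q$. By \eqref{eq:order}, it is therefore enough to show that $\|\Psi\|_{H^{-s}}\ls C_nr_n^s$. If $s\gs1$, repeated integration by parts in the radial variable gives $\|\Psi\|_{H^{-j}}\ls C_nr_n^j$ for $j=\lceil s\rceil$, and we interpolate with $\|\Psi\|_{L^2}\ls C$.

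Let $s<1$. We claim that for all $\theta$ and all $a\in[2,3]$,
\begin{equation}\label{eq:primitive}
\Big|\int_2^a\sin(\pi\lambda/r_n+\vartheta)\,Y_\lambda(\theta,\lambda)\dd\lambda\Big|\ls C_nr_n .
\end{equation}
There are three cases.
\begin{itemize}
\item In the $n$-th sector, $Y_\lambda$ is positive and $r_n$-periodic on $[2,3]$, with mean $1$. The integrand changes sign under a shift by $r_n$, so the integral is at most $2r_n$ in absolute value.
\item In the later sectors $|Y-\lambda|\ls r_n^2$. We write $Y_\lambda=1+\partial_\lambda(Y-\lambda)$ and integrate the second term by parts.
\item At all other angles, the supremum and the variation of $Y_\lambda(\theta,\cdot)$ are at most $C_n$, and we integrate the sine by parts.
\end{itemize}
Since $\chi_n$ is fixed and smooth, \eqref{eq:primitive} shows that the radial primitive $\int_0^R\Psi(R'\cos\theta,R'\sin\theta)\dd R'$ is bounded by $C_nr_n$. As $\Psi$ is supported in $\{1\ls|x|\ls4\}$, one radial integration by parts gives $\|\Psi\|_{H^{-1}}\ls C_nr_n$. We again conclude by interpolation.
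\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Set $r_0=h_0=\delta_0=1$, and $\delta_n=2K_n\rho_n^q$ for $n\gs1$. Choose the free parameters one after another, with $r_n$ so small that
\begin{equation}\label{eq:choice}
r_n\ls r_{n-1}^2,\quad\delta_n\ls\frac{\delta_{n-1}}2,\quad n^4h_n\ls\frac{h_{n-1}}4,\quad\sup_{\lambda,\vartheta}|S_{n,\vartheta}'(\lambda)|\ls2^{-n-1},\quad n\,\omega(\delta_n)\ls\rho_n .
\end{equation}
The fourth condition can be met because $|S'_{n,\vartheta}|\ls4n^4h_n/r_n$ for small $r_n$. The fifth can be met because $\rho_n=(\delta_n/(2K_n))^{1/q}$. This fixes the foliation, and we take $\pdag$ with $A^*\pdag=v$ from Lemma \ref{lem:foliation}.

For phases $\vartheta_n$ to be chosen, let $\Theta_n=\Theta_{n-1}+S_{n,\vartheta_n}$ and $\Theta=\lim_n\Theta_n$. By \eqref{eq:choice}, all these profiles decrease from $1$ to $0$ on $[2,3]$, with slopes in $[-3/2,-1/2]$, and $|\Theta-\Theta_n|<h_n$. Put
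\[
\udag=\Theta\circ\lambda,\qquad w_n=A(\Theta_{n-1}\circ\lambda)-A\udag .
\]
Then $A^*\pdag\in\partial\TV(\udag)$, and Lemma \ref{lem:invisible} gives $\|w_n\|\ls\frac12\sum_{m\gs n}\delta_m\ls\delta_n$. The reconstruction $\hat u_n=\mathcal R_n(A\udag+w_n)=\mathcal R_n(A(\Theta_{n-1}\circ\lambda))$ depends only on $\vartheta_1,\dots,\vartheta_{n-1}$. We may therefore choose $\vartheta_n$ knowing $\hat u_n$.

For $t\in I_n:=[2^{-n},1-2^{-n}]$, let
\[
Z_t=\big\{\lambda\in(2,3)\ \big|\ d_H(\partial\{\hat u_n\gs t\},\Gamma_\lambda)<\rho_n\big\}.
\]
This set is open, and by Lemma \ref{lem:foliation}(ii) its diameter is at most $2h_n$. Let $X_n$ be the set of pairs $(t,\vartheta)\in I_n\times[0,2\pi]$ such that
\begin{equation}\label{eq:hit}
|\Theta_{n-1}(\lambda)+S_{n,\vartheta}(\lambda)-t|<h_n\quad\text{for some }\lambda\in Z_t .
\end{equation}
It is measurable, since rational $\lambda$ suffice.

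Fix $t$, and suppose that \eqref{eq:hit} holds for some phase with the label $\lambda_*$. As $h_n\ls2^{-n-1}$ and the profile is $3/2$-Lipschitz, $\chi_n(\lambda_*)=1$. All other labels in $Z_t$ are within $2h_n$ of $\lambda_*$. So every $\vartheta$ with $(t,\vartheta)\in X_n$ satisfies
\[
\big|\Theta_{n-1}(\lambda_*)+n^4h_n\sin(\pi\lambda_*/r_n+\vartheta)-t\big|\ls4h_n .
\]
This confines the sine to an interval of length $8n^{-4}$, and hence $\vartheta$ to a set of measure at most $Cn^{-2}$. By Fubini's theorem we can choose $\vartheta_n$ such that $P_n=\{t\mid(t,\vartheta_n)\in X_n\}$ has measure at most $Cn^{-2}$.

By the Borel--Cantelli lemma, almost every $t\in(0,1)$ lies in $I_n\setminus P_n$ for all large $n$. For such $t$ and $n$, we have $\partial U_\dag^{(t)}=\Gamma_\lambda$ with $\Theta(\lambda)=t$, and so $|\Theta_n(\lambda)-t|<h_n$. Since $t\notin P_n$, this forces $\lambda\notin Z_t$. In other words,
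\[
d_H\big(\partial\{\hat u_n\gs t\},\,\partial U_\dag^{(t)}\big)\gs\rho_n\gs n\,\omega(\delta_n).\qedhere
\]
\end{proof}

\section{Examples and discussion}\label{sec:examples}
\subsection{Denoising}
For $A=\mathrm{Id}$ we have $s=0$. The optimal exponent is $2/3$, against $1/2$ from density estimates. It is attained although $\|\uaw-\udag\|_{L^2}=O(\alpha)$, so the area between the level lines is on average much smaller than their Hausdorff distance. By Theorem \ref{th:exact}, neither removing the noise nor requiring a bounded continuous subgradient improves the exponent.

\subsection{The circular Radon transform}
Let $\Omega=B(0,1-\eps)$, and let $A$ integrate over the circles of radius less than $2$ centred on the unit circle. By \cite[Propositions 3.80 and 3.81]{SGGHL}, as recalled in \cite[Section 5.1]{IMS}, $\|Au\|$ is equivalent to the norm of $u$ in the dual of $H^{1/2}(B(0,1))$. This is \eqref{eq:order} with $s=1/2$. The optimal exponent is $4/7$, against $1/3$ from density estimates. The same holds for the classical Radon transform, by \cite[Theorem II.5.1]{Nat}.

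\subsection{Deblurring and other settings}
Convolution with a kernel whose Fourier transform has modulus comparable to $(1+|\xi|)^{-s}$ satisfies \eqref{eq:order} with $\Sigma=\R^2$. Every $s$ therefore occurs. Since $1/q\to0$ as $s\to\infty$, no single H\"older exponent is valid for all the operators allowed in \cite{IMS}.

Our results do not cover infinitely smoothing operators such as Gaussian blur. Nor do they cover the Neumann problem or the nonconvex and unbounded domains considered in \cite{IMS}.

\appendix
\section{Auxiliary results}
The first statement combines Green's formula with the Sobolev inequality for $\mathrm{BV}(\R^2)$.

\begin{prop}[Winding numbers]\label{prop:wind}
The winding number $n_\gamma$ of a closed Lipschitz curve $\gamma$ vanishes outside the convex hull of $\gamma$. It satisfies $\int\varphi\dd Dn_\gamma=\int\varphi(\gamma)\,(\gamma')^\perp$ for continuous $\varphi$, where $\perp$ is the rotation by $\pi/2$. In particular,
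\[
2\sqrt\pi\,\|n_\gamma\|_{L^2}\ls\TV(n_\gamma)\ls|\gamma| .
\]
\end{prop}

\begin{prop}[{\cite[Corollary 1]{ACMM}}]\label{prop:acmm}
For a bounded set $E\subset\R^2$ of finite perimeter, there are at most countably many oriented rectifiable Jordan curves $\gamma_k$ such that $1_E=\sum_kn_{\gamma_k}$ almost everywhere and $|D1_E|$ is the sum of their length measures. In particular $\per(E)=\sum_k|\gamma_k|$, and if there are finitely many curves, their union is $\partial E$.
\end{prop}

\begin{prop}[Limits of almost minimizers]\label{prop:compact}
Let $E_k\subset\R^2$ have locally finite perimeter. Suppose that for each $R$ there are $\eps_k\to0$ such that $\per(E_k;B_R)\ls\per(G;B_R)+\eps_k$ whenever $G\Delta E_k\Subset B_R$. Then a subsequence converges in $L^1_{\rm loc}$ to a set $H$ which is empty, the plane or a half-plane, and $|D1_{E_k}|\rightharpoonup|D1_H|$ as Radon measures.
\end{prop}
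\begin{proof}
This is the argument of \cite[Lemma 9.1]{Giu}. Comparison with $E_k\setminus B_R$ bounds the perimeters locally. So a subsequence converges in $L^1_{\rm loc}$ to a set $H$, and we may assume that the traces on $\partial B_R$ converge in $L^1$ for almost every $R$. For almost every $R$ and all $G$ with $G\Delta H\Subset B_R$, comparison with $(G\cap B_R)\cup(E_k\setminus B_R)$ gives
\[
\limsup_k\per(E_k;B_R)\ls\per(G;B_R).
\]
By lower semicontinuity, $H$ is a local minimizer of the perimeter, and the choice $G=H$ gives the convergence of the measures. Nontrivial local minimizers in the plane are half-planes \cite[Theorem 17.3]{Giu}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACMM} L.~Ambrosio, V.~Caselles, S.~Masnou and J.-M.~Morel. Connected components of sets of finite perimeter and applications to image processing. \emph{J. Eur. Math. Soc.} 3:39--92, 2001.
\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20:1411--1421, 2004.
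\bibitem{CDPP} A.~Chambolle, V.~Duval, G.~Peyr\'e and C.~Poon. Geometric properties of solutions to the total variation denoising problem. \emph{Inverse Problems} 33:015002, 2017.
\bibitem{DDP} Y.~De~Castro, V.~Duval and R.~Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.
\bibitem{EHN} H.~W.~Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{Giu} E.~Giusti. \emph{Minimal Surfaces and Functions of Bounded Variation}. Birkh\"auser, 1984.
\bibitem{HW} M.~Holler and B.~Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757.
\bibitem{IM20} J.~A.~Iglesias and G.~Mercier. Influence of dimension on the convergence of level-sets in total variation regularization. \emph{ESAIM Control Optim. Calc. Var.} 26:52, 2020.
\bibitem{IM21} J.~A.~Iglesias and G.~Mercier. Convergence of level sets in total variation denoising through variational curvatures in unbounded domains. arXiv:2005.13910.
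\bibitem{IM22} J.~A.~Iglesias and G.~Mercier. Convergence of level sets in fractional Laplacian regularization. arXiv:2201.13281.
\bibitem{IMS} J.~A.~Iglesias, G.~Mercier and O.~Scherzer. A note on convergence of solutions of total variation regularized linear inverse problems. \emph{Inverse Problems} 34:055011, 2018. Numbering as in arXiv:1711.06495.
\bibitem{Nat} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.
\bibitem{SGGHL} O.~Scherzer, M.~Grasmair, H.~Grossauer, M.~Haltmeier and F.~Lenzen. \emph{Variational Methods in Imaging}. Springer, 2009.
\end{thebibliography}
\end{document}
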